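\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Wishart approximation of the maximum likelihood estimator for a multivariate Gaussian process under fixed domain asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p$-variate Gaussian process with separable Mat\'ern covariance is observed at $n$ sites of a bounded subset of $\R^d$, where $p<n$ is arbitrary. We bound the total variation distance between the maximum likelihood estimator of the microergodic matrix and a normalized Wishart matrix, and we give a necessary and sufficient condition for this distance to vanish. For $d=1$ the condition is $n-p\to\infty$, on every design. For $d=2,3,4$ and well spread designs, $n-p$ must grow faster than $\log^2n$, $n^{2/3}$ and $n/\log n$ respectively. For correlations and all other scale invariant statistics the error is $O(1/(n-p))$, and this order is attained. Up to logarithmic factors, the last bound holds for any Lipschitz family of spatial correlations, including the Mat\'ern family with unknown smoothness.
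\end{abstract}
\end{frontmatter}

\section{Introduction}

Several variables recorded at the same sites are often modelled by a Gaussian process whose covariance is the product of a $p\times p$ matrix and a spatial correlation function. Both factors are usually fitted with the maximum likelihood estimator (MLE). Inference on the dependence between the variables then requires the distribution of the estimated matrix. It can be approximated by letting the sampling region grow, which is increasing domain asymptotics, or by adding sites to a bounded region, which is fixed domain asymptotics \cite{Stein}.

In the first framework the MLE is asymptotically normal under regularity conditions \cite{MM}, and \cite{BVV} treats the bivariate case. In the second, only microergodic parameters can be estimated consistently. For a univariate Mat\'ern process with variance $\sigma^2$, inverse range $\theta$ and known smoothness $\nu$, the microergodic parameter is $\sigma^2\theta^{2\nu}$ when $d\le3$ \cite{Zhang}, and $\theta$ is also microergodic when $d\ge4$ \cite{Anderes,Pillai}. Asymptotic normality of the MLE was proved in \cite{Ying} for the exponential model and in \cite{DZM,WL,KS} for the Mat\'ern model. Recently, Simas and Wallin \cite{SW} treated unknown smoothness on grids, and Castruccio \cite{Cas} proved efficiency of the MLE for a large class of real valued fields with power law spectra.

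For multivariate processes, equivalence of Gaussian measures is studied in \cite{ZC,BPBFF}, and \cite{PZ} studies the distribution of the estimated correlation when the spatial factor is known. The closest work to ours is that of Velandia, Bachoc, Bevilacqua, Gendre and Loubes \cite{V}. For $p=2$, $d=1$ and $\nu=1/2$, they prove that the MLE of $(\theta\sigma_1^2,\theta\sigma_2^2,\rho)$ is strongly consistent and asymptotically normal. The limit theorems above concern convergence in law with $p$ fixed. Separable models are, however, also used when $p$ is large, for instance in the emulation of computer codes with many outputs \cite{CO}.

In this paper we strengthen the theorem of \cite{V}, with all parameters unknown, to a finite sample bound in total variation that holds for every $p<n$ and every $\nu>0$. This is the full range of $p$, since the profile likelihood is constant if $p=n$ and the likelihood is unbounded if $p>n$. Let $\Phi=\theta^{2\nu}A$, where $A$ is the colocated covariance matrix. We show that the distance between the law of $n\hat\Phi$ and the Wishart law $\W_p(n,\Phi_0)$ is at most $C\sqrt{r_n/(n-p)}$, and that it tends to zero if and only if $r_n/(n-p)\to0$. The number $r_n$ is an explicit effective rank. On well spread designs it has the following order:
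\begin{equation}\label{table}
\begin{array}{c|ccccc}
d&1&2&3&4&\ge5\\ \hline
r_n&1&\log^2n&n^{2/3}&n/\log n&n
\end{array}
\end{equation}
For $d\le3$ these orders are upper bounds on every design. The dependence on $d$ is due to one random scale factor. Once it is removed, the distance is $O(1/(n-p))$. We also show that this last fact, up to logarithms, needs neither the Mat\'ern form nor identifiability of the spatial parameters.

The proofs rest on the observation that $n\hat\Phi$ is exactly a mixture of randomly rotated Wishart matrices. They use several ideas from elsewhere. The profile likelihood is a matrix angular central Gaussian density \cite{Chikuse}, whose convexity along geodesics is known from Grassmannian estimation \cite{AMR}. Our treatment of the rotated mixtures follows the second moment method for high dimensional covariance testing; see \cite{CM}, and \cite{OMH} for rotation invariant alternatives.

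Section \ref{sec:eq} introduces the model and compares Gaussian measures with the same microergodic matrix. Section \ref{sec:cons} proves consistency. Section \ref{sec:dist} contains the main result, Theorem \ref{thm:main}. Section \ref{sec:gen} deals with general spatial correlations, and Section \ref{sec:conc} lists open questions. The lemmas of Sections \ref{sec:cons} and \ref{sec:dist} are proved in the appendix.

\section{Equivalence of Gaussian measures}\label{sec:eq}

We write $|B|$, $\|B\|$ and $\|B\|_F$ for the determinant, operator norm and Frobenius norm. The traceless part of an $r\times r$ matrix is $B^\circ=B-r^{-1}(\tr B)I$. Symmetric matrices are compared in the Loewner order. Note that $\pm B\le B'$ implies $\|B\|_F\le\|B'\|_F$, as one sees in an eigenbasis of $B$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\|B\|_{F,q}$ is the $L^q$ norm of $\|B\|_F$.

Let $T\subset\R^d$ be bounded and let $Z$ be a centered $p$-variate Gaussian process with
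\[
\mathrm{Cov}(Z(s),Z(s'))=A\,\mathcal M_\nu(\theta|s-s'|),\qquad
\mathcal M_\nu(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x).
\]
Here $\nu>0$ is known, $A$ is any positive definite matrix, and $\theta$ belongs to a compact interval $\Theta\subset(0,\infty)$. True values carry the index $0$, and $\theta_0$ is interior to $\Theta$. The data form the $n\times p$ matrix $X$ with rows $Z(s_i)^\top$, for distinct sites $s_1,\dots,s_n\in T$. With
\[
\Phi=\theta^{2\nu}A,\qquad K_\theta=\theta^{-2\nu}\big[\mathcal M_\nu(\theta|s_i-s_j|)\big]_{i,j\le n},
\]
we have $\mathrm{vec}\,X\sim\N(0,\Phi_0\otimes K_{\theta_0})$. The sites, $p<n$ and $A_0$ may all change with $n$.

Fix $\kappa\in(0,1)$. A design is \emph{well spread} if it contains at least $\kappa n$ sites with mutual distances at least $\kappa n^{-1/d}$. The remaining sites are arbitrary. In Sections \ref{sec:eq} to \ref{sec:dist} we assume that
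\[
\text{either } d\le3\text{, or the design is well spread.}
\]
Positive constants $c,C$ depend only on $d,\nu,T,\Theta,\theta_0,\kappa$ and on the orders of the moments and derivatives involved. The notation $a\asymp b$ means $cb\le a\le Cb$. We take $n$ larger than such a constant. Define
\[
G_\theta=K_{\theta_0}^{1/2}K_\theta^{-1}K_{\theta_0}^{1/2},\quad
H=\partial_\theta G_\theta\big|_{\theta_0},\quad
\tau=\tr H,\quad\eta=\|H\|_F,\quad r_n=\frac{\tau^2}{\|H^\circ\|_F^2},
\]
and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$.

\begin{lem}\label{lem:det}
Let $\theta\in\Theta$ and $\delta=\theta-\theta_0\ne0$.
\begin{enumerate}
\item[(i)] We have $H>0$ and $cI\le G_\theta\le CI$. Both $\delta^{-1}(G_\theta-I)$ and $\delta^{-1}\log G_\theta$ lie between $cH$ and $CH$, and $\pm(G_\theta-I-\delta H)\le C\delta^2H$.
\item[(ii)] For $k\ge0$, the matrices $\partial_\theta^k(G_\theta^{\pm1}-I)$ have operator norm at most $C$ and Frobenius norm at most $C\eta$.
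\item[(iii)] We have $\lambda_1\ge c$ and $\lambda_j\le Cj^{-2/d}$. On well spread designs, $\lambda_j\ge cj^{-2/d}$ for $j\le\kappa n$.
\item[(iv)] We have $\|(\log G_\theta)^\circ\|_F\ge c|\delta|\eta$ and $\|H^\circ\|_F\ge c\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\alpha=\nu+d/2$. For $x\in\R^n$ let
\[
\hat x(\omega)=\sum_jx_je^{\mathrm i\omega^\top s_j},\qquad
N_\beta(x)=\int|\hat x(\omega)|^2(1+|\omega|^2)^{-\beta}d\omega .
\]
Since $x^\top K_\theta x=c_{\nu,d}\int|\hat x|^2(\theta^2+|\omega|^2)^{-\alpha}d\omega$, we have for $k\ge1$
\begin{equation}\label{forms}
x^\top K_\theta x\asymp N_\alpha(x),\quad
-x^\top K_\theta'x\asymp N_{\alpha+1}(x),\quad
|x^\top K^{(k)}_\theta x|\le CN_{\alpha+1}(x).
\end{equation}
Hence $S_\theta=G_\theta^{-1}$ satisfies $cI\le S_\theta\le CI$, $cH\le-S_\theta'\le CH$ and $\pm S_\theta^{(k)}\le CH$, and $0<H\le CI$. In particular $\delta^{-1}(I-S_\theta)$ lies between $cH$ and $CH$. On the spectrum of $S_\theta$, the ratios of $1/s-1$ and of $-\log s$ to $1-s$ lie between positive constants. Moreover
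\[
G_\theta-I-\delta H=(I-S_\theta-\delta H)+(I-S_\theta)^2G_\theta,
\]
and both terms lie between $\pm C\delta^2H$. This proves (i). Each derivative of $G_\theta$ is a sum of products of $G_\theta$ and at least one derivative of $S_\theta$, which gives (ii).

By \eqref{forms}, the $\lambda_j$ are comparable to the min--max values of $N_{\alpha+1}/N_\alpha$. Taking $x$ supported on one site gives $\lambda_1\ge c$. Now place $\bar T$ inside an open cube, viewed as a torus, with real Fourier basis $e_1,e_2,\dots$ ordered by frequency. For distributions supported in $\bar T$, the Sobolev norms on $\R^d$ and on the torus are equivalent. Thus
\[
N_\beta(x)\asymp\sum_{l\ge1}l^{-2\beta/d}\Big(\sum_ix_ie_l(s_i)\Big)^2,\qquad\beta\in\{\alpha,\alpha+1\}.
\]
The terms with $l<j$ vanish on a subspace of codimension at most $j-1$, on which $N_{\alpha+1}\le Cj^{-2/d}N_\alpha$. This is the upper bound in (iii).

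For the lower bound we use an inverse inequality of the type found in \cite{NWW}. Ingham's inequality \cite[Chapter 8]{KL} states that, if $x$ is supported on $h$-separated sites and $t\ge c_d/h$, then $\int_{|\omega|\le t}|\hat x|^2\asymp t^d|x|^2$, with constants depending only on $d$. Summing over dyadic shells gives
\begin{equation}\label{ingham}
\int_{|\omega|>t}|\hat x|^2(|\omega|/t)^{-2\beta}d\omega\le C_\beta\int_{|\omega|\le t}|\hat x|^2d\omega,\qquad\beta>d/2 .
\end{equation}
If also $t\ge1$, it follows that $N_\alpha(x)\le Ct^2N_{\alpha+1}(x)$. So $\lambda_j\ge c\min(1,h^2)$ whenever $j$ sites are $h$-separated. In a well spread design, a ball of radius $h\ge\kappa n^{-1/d}$ contains at most $Ch^dn$ of the separated sites, so a maximal $h$-separated subset of them has at least $ch^{-d}$ elements. For $j\le\kappa n$ we can therefore take $h=cj^{-1/d}$.

For (iv), let $b_j\asymp\lambda_j$ be the ordered eigenvalues of $B=\delta^{-1}\log G_\theta$ or of $B=H$. For $J\le n/2$,
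\[
\|B^\circ\|_F^2\ge\tfrac12\sum_{j\le J}(b_j-b_{n+1-j})^2 .
\]
Take $J=1$ if $d\le3$, in which case $\eta\le C$. Otherwise take $J=\lceil\varepsilon n\rceil$ with $\varepsilon$ a small constant. By (iii), in both cases $b_{n+1-j}\le b_j/2$ for $j\le J$, and $\sum_{j\le J}\lambda_j^2\ge c\eta^2$.
\end{proof}

Parts (iii) and (iv) give $c\le\eta\le\tau$, $r_n\asymp\tau^2/\eta^2$ and the orders \eqref{table}. They also show that $r_n\asymp1$ on every design when $d=1$. The symmetrized entropy between the laws of $X$ under $(\theta,\Phi_0)$ and $(\theta_0,\Phi_0)$ is
\[
\tfrac p2\tr(G_\theta+G_\theta^{-1}-2I)\asymp p\,\eta^2(\theta-\theta_0)^2 .
\]
For fixed $p$ and $d\le3$ it is bounded, which is the known equivalence of these measures. It diverges with $p$, so that equivalence cannot be used to control the effect of estimating $\theta$.

\section{Consistency of the Maximum Likelihood Estimator}\label{sec:cons}

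Write $X=K_{\theta_0}^{1/2}Y\Phi_0^{1/2}$, where $Y$ has independent standard normal entries. Let $W=Y^\top Y$ and $U=YW^{-1/2}$. Then $W\sim\W_p(n,I)$, and $U$ is a uniform orthonormal $p$-frame independent of $W$. We complete it to a Haar matrix $(U,V)\in SO(n)$ and denote its span by $\mathcal U$. Put
\[
L(\theta)=n\log|U^\top G_\theta U|-p\log|G_\theta|,\qquad
\hat\Phi_\theta=n^{-1}X^\top K_\theta^{-1}X .
\]
For $\Sigma>0$, let $\Pi(\Sigma)=\int\W_p(n,O^\top\Sigma O)\,dO$, where $dO$ is the Haar probability on $O(p)$. The next lemma holds for any continuous family of positive definite matrices $K_\theta$ on a compact subset of a Euclidean space.

\begin{lem}\label{lem:mix}
Up to a term free of the parameters, minus twice the log-likelihood is
\[
L(\theta)+n\mathcal D(\hat\Phi_\theta,\Phi),\qquad
\mathcal D(S,\Phi)=\tr(\Phi^{-1}S)-\log|\Phi^{-1}S|-p\ge0 .
\]
Thus the MLE is given by $\hat\theta\in\arg\min L$ and $\hat\Phi=\hat\Phi_{\hat\theta}$, where ties are broken lexicographically. Let $M=U^\top G_{\hat\theta}U$. Conditionally on $\mathcal U$, the matrix
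\[
\widetilde W:=n\Phi_0^{-1/2}\hat\Phi\,\Phi_0^{-1/2}=W^{1/2}MW^{1/2}
\]
has law $\Pi(M)$.
\end{lem}

The study of $L$ uses the next two lemmas, in which $B$ is a deterministic symmetric $n\times n$ matrix.

\begin{lem}\label{lem:haar}
For $q\ge2$,
\[
\|BU\|_{F,q}\le C\sqrt{p/n}\,\|B\|_F,\qquad\|(U^\top BU)^\circ\|_{F,q}\le C(p/n)\|B\|_F .
\]
If $u,v$ are distinct columns of $(U,V)$, then
\[
\E(u^\top Bv)^2=\frac{\|B^\circ\|_F^2}{(n-1)(n+2)},\qquad
\var\tr(U^\top BU)=\frac{2p(n-p)\|B^\circ\|_F^2}{n(n-1)(n+2)} .
\]
\end{lem}

\begin{lem}\label{lem:geo}
Let $M_t=U^\top e^{tB}U$ and $\phi(t)=n\log|M_t|-pt\tr B$. Put $U_t=e^{tB/2}UM_t^{-1/2}$ and $V_t=e^{-tB/2}V(V^\top e^{-tB}V)^{-1/2}$. Then $(U_t,V_t)$ is orthogonal and, for $0\le t\le1$,
\[
\phi'(t)=n\tr(U_t^\top B^\circ U_t),\qquad
\phi''(t)=n\|V_t^\top BU_t\|_F^2\ge ne^{-2\|B\|}\|V^\top BU\|_F^2 .
\]
Moreover $e^{-\phi(t)/2}d\PP$ is a probability under which the span of $U_t$ is uniform.
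\end{lem}

Now set
\[
m=\frac{p(n-p)}n\asymp\min(p,n-p),\qquad
\I=\frac{np(n-p)\|H^\circ\|_F^2}{2(n-1)(n+2)}\asymp m\eta^2\ge c .
\]
For $d\le3$, $\I\to\infty$ if and only if $\min(p,n-p)\to\infty$. For $d\ge4$, $\I\to\infty$ whenever $n\to\infty$.

\begin{lem}\label{lem:prof}
Let $k\ge1$ and $q\ge2$.
\begin{enumerate}
\item[(i)] $\E L(\theta)\ge c\,\I(\theta-\theta_0)^2$ on $\Theta$.
\item[(ii)] $\sup_\Theta|\E L^{(k)}|\le C\I$ and $\big\|\sup_\Theta|L^{(k)}-\E L^{(k)}|\big\|_q\le C\sqrt\I$.
\item[(iii)] $\E L'(\theta_0)=0$, $\var L'(\theta_0)=4\I$ and $\E L''(\theta_0)=2\I$. If $\I\to\infty$, then $L'(\theta_0)/(2\sqrt\I)$ converges in law to $\N(0,1)$.
\end{enumerate}
\end{lem}

The following theorem gives strong consistency of all the entries of $\hat\Phi$ at once. It also gives the exact order of $\hat\delta=\hat\theta-\theta_0$, which we need in Section \ref{sec:dist}.

\begin{thm}\label{thm:cons}
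For any sequence $p=p_n<n$, almost surely,
\begin{equation}\label{as}
\max_{i,j\le p}\frac{|\hat\Phi_{ij}-\Phi_{0,ij}|}{\sqrt{\Phi_{0,ii}\Phi_{0,jj}}}
=O\Big(\sqrt{\frac{\log n}n}+n^{-2/d}\Big).
\end{equation}
Furthermore, for $q\ge2$,
\begin{equation}\label{theta}
\|\hat\delta\|_q\le C\I^{-1/2},\qquad\PP(|\hat\delta|\ge c\,\I^{-1/2})\ge c .
\end{equation}
If $\I\to\infty$, then $\sqrt\I\,\hat\delta$ converges in law to $\N(0,1)$.
\end{thm}

\begin{proof}
For fixed $v\ne0$ we have $v^\top\hat\Phi v/v^\top\Phi_0v=y^\top G_{\hat\theta}y/n$ with $y\sim\N(0,I_n)$. By Lemma \ref{lem:det} and Bernstein's inequality, with probability at least $1-n^{-4}$,
\[
|y^\top G_{\hat\theta}y-n|\le\big||y|^2-n\big|+Cy^\top Hy\le C(\sqrt{n\log n}+\tau).
\]
Here $\tau\le C(\sqrt n+n^{1-2/d})$. Apply this to the sums and differences of the coordinate vectors, the $i$-th being divided by $\sqrt{\Phi_{0,ii}}$. Polarization and the Borel--Cantelli lemma give \eqref{as}.

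Since $L(\theta_0)=0$, Lemma \ref{lem:prof}(i) gives
\[
0\ge L(\hat\theta)\ge c\,\I\hat\delta^2-|\hat\delta|\sup_\Theta|L'-\E L'| .
\]
The moment bound follows from Lemma \ref{lem:prof}(ii). By the Paley--Zygmund inequality, $|L'(\theta_0)|\ge c\sqrt\I$ with probability at least a constant $2c_1$. By Markov's inequality, $\sup|L''|\le C\I$ with probability at least $1-c_1$. Suppose both events occur. If $\hat\theta$ is an endpoint of $\Theta$, then $|\hat\delta|\ge c$. Otherwise $L'(\hat\theta)=0$ and $|\hat\delta|\ge|L'(\theta_0)|/\sup|L''|$. This proves \eqref{theta}.

If $\I\to\infty$, then $\hat\theta$ is interior with probability tending to one. In that case Lemma \ref{lem:prof} with $k=2,3$ gives $0=L'(\theta_0)+\hat\delta\{2\I+O_p(\sqrt\I)\}$, and the last claim follows.
\end{proof}

\section{Asymptotic distribution}\label{sec:dist}

Let $\TV$ be the total variation distance between laws, and let $\hat A=\hat\theta^{-2\nu}\hat\Phi$. With $S\sim\W_p(n,A_0)$, define
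\[
\Delta=\TV\big(n\hat\Phi,\W_p(n,\Phi_0)\big),\qquad
\Delta^*=\TV\Big(\frac{\hat A}{\tr\hat A},\frac S{\tr S}\Big),\qquad
\gamma_n=\frac{r_n}{n-p}.
\]
The distance $\Delta^*$ controls the joint law of all scale invariant functions of $\hat A$. These include the correlations, the partial and canonical correlations, and the principal directions. Applying bijections, we see that
\[
\Delta=\TV(\widetilde W,W),\qquad\Delta^*=\TV(\widetilde W/\tr\widetilde W,\,W/\tr W).
\]

A small perturbation $D$ of the scale matrix moves a Wishart law by about $\sqrt n\|D\|_F$. The key lemma says that a randomly rotated traceless perturbation has a much smaller effect.

\begin{lem}\label{lem:rot}
Let $p\le n$, let $D$ be symmetric with $\tr D=0$ and $I+D>0$, and put $\epsilon=(n/p)\|D\|_F^2$. There are absolute constants $\epsilon_0,C>0$ such that
\[
\chi^2\big(\Pi(I+D)\,\big\|\,\W_p(n,I)\big)\le C\epsilon^2\qquad\text{if }\epsilon\le\epsilon_0 .
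\]
Consequently $\TV(\Pi(I+D),\W_p(n,I))\le C\epsilon$ for every $\epsilon$.
\end{lem}

\begin{thm}\label{thm:main}
Let $1\le p<n$. Limits are taken along any sequence with $n\to\infty$.
\begin{enumerate}
\item[(i)] We have $\Delta\le C\sqrt{\gamma_n}$. Each $p_0\times p_0$ principal submatrix of $n\hat\Phi$ is within total variation distance $Cp_0\sqrt{\gamma_n/p}$ of the corresponding Wishart law.
\item[(ii)] $\Delta\to0$ if and only if $\gamma_n\to0$. If $\gamma_n\to\gamma<\infty$ and $\I\to\infty$, then
\[
\Delta\longrightarrow\TV\big(\N(0,1+\gamma),\N(0,1)\big).
\]
\item[(iii)] We have $\Delta^*\le C/(n-p)$. If $p\ge2$, $n-p\to\infty$ and $\I\to\infty$, then
\[
\liminf\,(n-p)\Delta^*>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $M=\mu(I+D)$ with $\mu=p^{-1}\tr M$, and let $\epsilon=(n/p)\|D\|_F^2$. Then $\tr D=0$ and $c\le\mu\le C$. Both $\mu$ and $\epsilon$ are functions of $\mathcal U$, so they are independent of $W$.

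\emph{Upper bounds.} We use the inequality
\begin{equation}\label{sup}
\sup_\Theta|g|\le|g(\theta_0)|+\int_\Theta|g'| ,
\end{equation}
which also holds for matrix valued $g$. With Lemmas \ref{lem:det}(ii) and \ref{lem:haar}, it gives
\begin{equation}\label{supN}
\Big\|\sup_\Theta\big\|(U^\top G^{(k)}_\theta U)^\circ\big\|_F\Big\|_q\le Cp\eta/n,\qquad k\ge1 .
\end{equation}
Since $\|D\|_F\le C|\hat\delta|\sup_\Theta\|(U^\top G'_\theta U)^\circ\|_F$, H\"older's inequality and \eqref{theta} yield
\begin{equation}\label{eps}
\|\epsilon\|_2\le C\,\frac np\cdot\frac1{m\eta^2}\cdot\frac{p^2\eta^2}{n^2}=\frac C{n-p}.
\end{equation}
Given $\mathcal U$, the laws of $\widetilde W/\mu$ and $W$ are $\Pi(I+D)$ and $\W_p(n,I)$. By Lemma \ref{lem:rot},
\begin{equation}\label{scale}
\TV(\widetilde W,\mu W)\le C\,\E\epsilon\le C/(n-p).
\end{equation}
Dividing both matrices by their traces proves the upper bound in (iii).

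For $\Sigma\ge cI$ of any size $r$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\TV(\W_r(n,\Sigma),\W_r(n,I))\le C\sqrt n\,\|\Sigma-I\|_F .
\end{equation}
By Lemma \ref{lem:det}(i),
\begin{equation}\label{mu}
|\mu-1|\asymp p^{-1}|\hat\delta|\tr(U^\top HU),
\end{equation}
and $\|\tr(U^\top HU)\|_2\le Cp\tau/n$ by Lemma \ref{lem:haar}. Hence
\[
\TV(\mu W,W)\le C\sqrt{np}\;\E|\mu-1|\le C\sqrt{\frac p{nm}}\,\frac\tau\eta\le C\sqrt{\gamma_n}.
\]
Together with \eqref{scale} and $r_n\ge1$, this bounds $\Delta$.

A principal submatrix of $n\hat\Phi$ of size $p_0$ is a fixed linear image of $E^\top\widetilde WE$, where $E$ is a fixed orthonormal $p_0$-frame in $\R^p$. By Lemma \ref{lem:mix}, the law of $E^\top\widetilde WE$ is the mixture of the laws $\W_{p_0}(n,U_*^\top G_{\hat\theta}U_*)$. Here $U_*=UOE$, with $O$ an independent Haar matrix, is a uniform $p_0$-frame in $\R^n$. By \eqref{pinsker}, the distance to $\W_{p_0}(n,I)$ is at most
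\[
C\sqrt n\,\|\hat\delta\|_2\,\|\tr(U_*^\top HU_*)\|_2\le\frac{Cp_0\tau}{\eta\sqrt{nm}}\le Cp_0\sqrt{\gamma_n/p}.
\]
This proves (i).

\emph{Proof of (ii).} Sufficiency and the case $\gamma=0$ follow from (i). Passing to a subsequence, assume from now on that $\inf\gamma_n>0$. By Lemma \ref{lem:haar}, the variance of $\tr(U^\top HU)$ divided by its squared mean is at most $C/(np\gamma_n)$. Thus
\begin{equation}\label{trH}
\tr(U^\top HU)=(p\tau/n)(1+o_p(1)).
\end{equation}
Put $\xi_n=\sqrt{np/2}\,(\mu-1)$. Since $\tr\widetilde W=\tr(MW)$,
\[
\frac{\tr\widetilde W-np}{\sqrt{2np}}=\frac{\tr W-np}{\sqrt{2np}}+\xi_n+\frac{\tr\{(M-I)(W-nI)\}}{\sqrt{2np}} .
\]
Given $U$, the last term is centered with variance
\[
\|M-I\|_F^2/p\le C\hat\delta^2\|HU\|_F^2/p=O_p(1/n).
\]
The first term on the right is asymptotically $\N(0,1)$ and independent of $\xi_n$. If $\Delta\to0$, the left side is also asymptotically $\N(0,1)$, and characteristic functions show that $\xi_n\to0$ in probability. But \eqref{theta}, \eqref{mu} and \eqref{trH} give $\PP(|\xi_n|\ge c\sqrt{\gamma_n})\ge c-o(1)$. Hence $\Delta\not\to0$.

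Suppose now that $\gamma_n\to\gamma\in(0,\infty)$ and $\I\to\infty$. The last inequality of Lemma \ref{lem:det}(i) and \eqref{trH} give
\[
\xi_n=\sqrt{p/(2n)}\,\tau\hat\delta\,(1+o_p(1)).
\]
As $p\tau^2/(2n\I)\to\gamma$, Theorem \ref{thm:cons} shows that $\xi_n$, and so $\sqrt{np/2}\log\mu$, converges in law to $\N(0,\gamma)$. The matrix $W/\tr W$ is independent of $(\mu,\tr W)$, so that
\[
\TV(\mu W,W)=\TV(\log\mu+\log\tr W,\ \log\tr W).
\]
We have $\tr W\sim\chi^2_{np}$. By Stirling's formula and Scheff\'e's lemma, $\sqrt{np/2}\log\{\tr W/(np)\}$ tends to $\N(0,1)$ in total variation. Convolution with a normal density turns convergence in law into convergence in total variation, so $\TV(\mu W,W)$ has the stated limit. It remains to use \eqref{scale}, for which we need $n-p\to\infty$. This follows from $\I\to\infty$ if $d\le3$, and from $r_n\to\infty$ and $\gamma<\infty$ if $d\ge4$.

\emph{Lower bound in (iii).} Summing over the off-diagonal entries in Lemma \ref{lem:haar} gives $\E\|(U^\top HU)^\circ\|_F^2\ge c(p\eta/n)^2$. By the Paley--Zygmund inequality, $\|(U^\top HU)^\circ\|_F\ge cp\eta/n$ with probability at least $c$. By \eqref{supN} with $k=2$,
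\[
\|M^\circ-\hat\delta\,(U^\top HU)^\circ\|_F=|\hat\delta|\,o_p(p\eta/n).
\]
Since $\sqrt\I\hat\delta$ has a continuous limit law, we get $\PP(\epsilon\ge c/(n-p))\ge c$ for large $n$. Also $\PP(\epsilon>\epsilon_0)\le C/(n-p)^2$ by \eqref{eps}. Let $g$ be the density of the mixture $\E\,\Pi(I+D\mathbf 1_{\epsilon\le\epsilon_0})$ with respect to $\W_p(n,I)$. Lemma \ref{lem:rot} and Minkowski's inequality give
\begin{equation}\label{g}
\|g(W)-1\|_2\le C/(n-p).
\end{equation}

We test $g$ against a version of John's sphericity statistic \cite{John},
\[
Q(W)=\frac{\tr(W^2)-a(\tr W)^2}{np},\qquad a=\frac{n+p+1}{np+2}\le1 .
\]
Under $\W_p(n,\Sigma)$, the means of $\tr(W^2)$ and $(\tr W)^2$ are $n(n+1)\tr(\Sigma^2)+n(\tr\Sigma)^2$ and $n^2(\tr\Sigma)^2+2n\tr(\Sigma^2)$. So $\E Q(W)=0$, and the mean of $Q$ under $\Pi(I+D)$ is $(n+1-2a)\|D\|_F^2/p\ge\epsilon/2$. Therefore
\begin{equation}\label{gQ}
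\E\{(g(W)-1)Q(W)\}\ge\tfrac12\E(\epsilon\mathbf 1_{\epsilon\le\epsilon_0})\ge c/(n-p).
\end{equation}
The gradient of $Q(Y^\top Y)$ in $Y$ is $4Y\{W-a(\tr W)I\}/(np)$. As $0\le a-1/p\le2/n$, its norm is at most
\[
\frac{4\|Y\|}{np}\Big(\|W-nI\|_F+\frac{2\sqrt p}n\tr W\Big),
\]
which is bounded in every $L^q$. The Gaussian case of \eqref{poincare} below gives $\|Q(W)\|_q\le C$.

The statistic $Q_1=Q\cdot(np/\tr W)^2$ is scale invariant, with $\|Q_1\|_4\le C$ and $\|Q_1-Q\|_2\to0$. Its truncation $Q_2=Q_1\mathbf 1_{|Q_1|\le b}$ satisfies $\|Q_2-Q\|_2\le C/b+o(1)$. By \eqref{g}, for a large constant $b$, the lower bound \eqref{gQ} remains true for $Q_2$ with a smaller $c$. Since $Q_2$ is bounded and scale invariant,
\[
\Delta^*\ge\frac c{2b(n-p)}-\PP(\epsilon>\epsilon_0),
\]
which completes the proof.
\end{proof}

For $d\le4$ we have $\gamma_n/p\le r_n/(n-1)\to0$. So every fixed block of $\hat\Phi$ has the usual normal limit for all $p<n$, even when the approximation of the whole matrix fails. For $p=1$, the factor $1+\gamma$ is the variance inflation given by the inverse Fisher information, in agreement with \cite{Cas}.

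In the setting of \cite{V} we obtain the following.

\begin{cor}\label{cor:biv}
Let $p=2$, $d=1$ and $\nu=1/2$. Uniformly in the design, the variances and $\rho_0\in(-1,1)$, the law of $n\hat\theta\hat A$ is within $C/\sqrt n$ of $\W_2(n,\theta_0A_0)$ in total variation. The law of $\hat\rho$ is within $C/n$ of that of the uncentered sample correlation of $n$ independent $\N(0,A_0)$ vectors.
\end{cor}

The central limit theorem for Wishart matrices and the delta method then give the normal limit of $(\hat\theta\hat\sigma_1^2,\hat\theta\hat\sigma_2^2,\hat\rho)$ found in \cite{V}. When $\rho_0=0$, the statistic $\sqrt{n-1}\,\hat\rho/\sqrt{1-\hat\rho^2}$ follows Student's law $t_{n-1}$ up to an error $C/n$.

\begin{rem}
In \cite{V} the likelihood is maximized over a box in $(\theta,\sigma_1^2,\sigma_2^2,\rho)$. If the true value is interior, the resulting estimator $(\tilde\theta,\tilde\Phi)$ has the same normal limit for $\tilde\Phi$. Indeed, $\sup_\Theta\|\hat\Phi_\theta-\hat\Phi\|=O_p(1/n)$ and $\sup_\Theta|L'|=O_p(1)$. Comparison with $(\theta_0,\hat\Phi_{\theta_0})$ in Lemma \ref{lem:mix} gives $\tilde\Phi\to\Phi_0$ in probability. For fixed $t\in(0,1)$ and $\theta'=(1-t)\tilde\theta+t\theta_0$, the point $(\theta',\hat\Phi_{\theta'})$ is then feasible with probability tending to one, because the variance constraints are linear in $(\theta,\Phi)$. On that event $n\mathcal D(\hat\Phi_{\tilde\theta},\tilde\Phi)\le Ct\sup|L'|$. As $t$ is arbitrary, $\tilde\Phi-\hat\Phi=o_p(n^{-1/2})$.
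\end{rem}

\section{General spatial correlation models}\label{sec:gen}

We now drop the Mat\'ern form and all conditions on the sites. Let $\mathrm{vec}\,X\sim\N(0,A_0\otimes R_{\theta_0})$, where $(R_\theta)_{\theta\in[0,1]^k}$ is any family of positive definite $n\times n$ matrices such that, for some $\Lambda\ge1$,
\begin{equation}\label{lip}
R_{\theta'}\le e^{\Lambda|\theta-\theta'|_\infty}R_\theta\qquad\text{for all }\theta,\theta'.
\end{equation}
The parameter need not be identifiable, and $\theta_0$ may lie on the boundary. Lemma \ref{lem:mix} applies with $K_\theta=R_\theta$ and $\Phi=A$. We define $G_\theta$, $L$, $M$ and $\Delta^*$ accordingly.

\begin{thm}\label{thm:gen}
Let $2\le p<n$ and $\ell=\log(n\Lambda)$. With an absolute constant $C$,
\[
\Delta^*\le C\,\frac{k\ell^2}{n-p}\Big(1+\frac{k\ell}p\Big).
\]
\end{thm}

\begin{proof}
All constants in this proof are absolute. Put $\beta(M)=\|(\log M)^\circ\|_F$. If $\beta(M)\le1$ and $M=\mu(I+D)$ with $\tr D=0$, then $\|D\|_F\le C\beta(M)$. Lemmas \ref{lem:mix} and \ref{lem:rot} therefore give
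\begin{equation}\label{beta}
\Delta^*\le\E\min\{1,\,C(n/p)\beta(M)^2\}.
\end{equation}
Let $N=\lceil n^2\Lambda\rceil^k$ and $q=\lceil\log(nN)\rceil$, so that $2\le q\le Ck\ell$. We may assume $n-p\ge4q$, since otherwise the claim is trivial.

\emph{Step 1: a self-normalized ratio.} Let $B$ be symmetric and not a multiple of $I$. The ratio
\[
\varrho=\|(U^\top BU)^\circ\|_F^2\big/\|V^\top BU\|_F^2
\]
is a function of $\mathcal U$. We bound its moments uniformly in $B$. Let $u=Uw$, with $w$ independent and uniform on the unit sphere of $\R^p$, and put
\[
F=\{|U^\top Bu|^2-(u^\top Bu)^2\}\big/|V^\top Bu|^2 .
\]
Given $u$, the vector $Bu-(u^\top Bu)u$ is a fixed element of $u^\perp$, almost surely nonzero, and $\mathcal U\cap u^\perp$ is a uniform $(p-1)$-dimensional subspace of $u^\perp$. So $F$ has the law of a ratio $\chi^2_{p-1}/\chi^2_{n-p}$ of independent variables, and $\|F\|_q\le(p+2q)/(n-p-2q)$. By \eqref{sphere} below and the Cauchy--Schwarz inequality,
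\[
\varrho=\frac{p+2}p\cdot\frac{\E_w(F\,|V^\top Bu|^2)}{\E_w|V^\top Bu|^2}\le2\sqrt3\,(\E_wF^2)^{1/2}.
\]
Jensen's inequality now gives $\|\varrho\|_q\le C(p+q)/(n-p)$.

\emph{Step 2: one parameter value.} Fix $\theta$ and take $B=\log G_\theta$ in Lemma \ref{lem:geo}, so that $\|B\|\le\Lambda$ and $\phi(1)=L(\theta)$. Let $\mathcal E=\{L(\theta)\le1\}$. We claim that
\begin{equation}\label{one}
\PP\Big(\mathcal E\cap\Big\{n\beta(M_1)^2>C\frac{q\ell(p+q)}{n-p}\Big\}\Big)\le2e^{-q}.
\end{equation}
If $B$ is a multiple of $I$, then $\beta(M_1)=0$. Otherwise let $\varrho_t$ be the ratio of Step 1 at $(U_t,V_t)$. The derivative of $\beta(M_t)^2$ is $2\tr\{(\log M_t)^\circ U_t^\top BU_t\}$, whence
\[
\beta(M_1)\le\int_0^1\|(U_t^\top BU_t)^\circ\|_F\,dt=\int_0^1\sqrt{\varrho_t\phi''(t)/n}\,dt .
\]
With the weight $\psi(t)=t(1-t)+(n\Lambda)^{-2}$, it follows that
\begin{equation}\label{cs}
n\beta(M_1)^2\le\int_0^1\psi\phi''\,dt\cdot\int_0^1\frac{\varrho_t}{\psi}\,dt .
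\end{equation}

We have $\phi(0)=0$ and $\phi''\le n\|B\|_F^2\le(n\Lambda)^2$. Integrating by parts, the first factor in \eqref{cs} is at most $\phi(1)-2\int_0^1\phi+1$. By Jensen's inequality and Lemma \ref{lem:geo},
\[
\E\exp\Big(-\frac12\int_0^1\phi\Big)\le\int_0^1\E e^{-\phi(t)/2}dt=1 .
\]
So the first factor is at most $2+4q$ on $\mathcal E$, outside an event of probability $e^{-q}$.

On $\mathcal E$, convexity gives $\phi(t)\le1$ for all $t\in[0,1]$. The change of measure in Lemma \ref{lem:geo} then yields
\[
\E(\mathbf 1_{\mathcal E}\varrho_t^q)\le e^{1/2}\,\E(e^{-\phi(t)/2}\varrho_t^q)=e^{1/2}\,\E\varrho^q .
\]
Also $\int_0^1dt/\psi\le C\ell$. By the inequalities of Minkowski and Markov, the second factor is at most $C\ell(p+q)/(n-p)$ on $\mathcal E$, outside an event of probability $e^{-q}$. This proves \eqref{one}.

\emph{Step 3: the estimator.} Take a grid of $N$ points such that every point of $[0,1]^k$ is within $1/(2n^2\Lambda)$ of it in the supremum norm. Let $\tilde\theta$ be a grid point nearest to $\hat\theta$. By \eqref{lip}, $G_{\tilde\theta}$ lies between $e^{\pm1/(2n^2)}G_{\hat\theta}$. Hence
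\[
L(\tilde\theta)\le L(\hat\theta)+1\le1,\qquad
\beta(M)\le\beta(U^\top G_{\tilde\theta}U)+\sqrt p/(2n^2).
\]
By \eqref{one} and a union bound, $n\beta(M)^2\le Cq\ell(p+q)/(n-p)$ with probability at least $1-2/n$. We conclude by \eqref{beta}.
\end{proof}

\begin{cor}
Let $R$ be the Mat\'ern correlation matrix, with $(\nu,\theta)$ estimated jointly over a compact rectangle of $(0,\infty)^2$ containing the true value. Let the sites be any $n$ distinct points of $\R^d$, with minimal distance $h$. Then, for $2\le p<n$,
\[
\Delta^*\le C\,\frac{\log^3\{n\log(3+1/h)\}}{n-p},
\]
where $C$ depends only on $d$ and the rectangle.
\end{cor}

\begin{proof}
The spectral density $f$ satisfies $|\nabla_{\nu,\theta}f|\le C\log(2+|\omega|)f$. Let $t=2+c_d/h$. Then $\log(2+|\omega|)\le C(\log t)\max\{1,(|\omega|/t)^\nu\}$. By \eqref{ingham} with $2\beta=\nu+d$,
\[
\int|\hat x|^2f\log(2+|\omega|)\,d\omega\le C\log t\int|\hat x|^2f\,d\omega .
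\]
Thus $|\nabla\log(x^\top Rx)|\le C\log t$ for all $x\ne0$. After an affine change of parameters, \eqref{lip} holds with $k=2$ and $\Lambda=C\log(3+1/h)$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Any scale invariant test or confidence region designed for $n$ independent centered Gaussian vectors can be applied to $\hat A$, and its level changes by at most $\Delta^*$. Procedures that use the scale of $\hat\Phi$ are all asymptotically valid exactly when $r_n=o(n-p)$. It was noticed in \cite{V} that $\hat\rho$ has the same limit law in the two asymptotic frameworks. Theorem \ref{thm:gen} explains this, since it makes no reference to the domain.

Some questions remain. The condition $\gamma_n\to0$ is sharp, but we do not claim that the rate $\sqrt{\gamma_n}$ or the powers of $\ell$ are optimal. We have kept the spatial parameter in a compact set. Finally, Lemma \ref{lem:mix} depends on separability, so models with a different range for each pair of components need another argument.

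\section*{Appendix}

We use the following moment inequality. If $f$ is locally Lipschitz on $SO(r)$, $r\ge2$, with Haar measure and the Frobenius metric, then
\begin{equation}\label{poincare}
\|f-\E f\|_q\le C\sqrt{q/r}\,\big\||\nabla f|\big\|_q,\qquad q\ge2,
\end{equation}
with $C$ absolute. It follows from the logarithmic Sobolev inequality on $SO(r)$ \cite[Chapter 5]{Mbook} by the moment estimate of \cite{AS}. For a standard Gaussian measure it holds with $r$ replaced by $1$.

Let $u$ be uniform on the unit sphere of $\R^r$ and let $B$ be symmetric. A standard Gaussian vector is the product of $u$ and an independent radius whose square has mean $r$. This gives
\begin{equation}\label{sphere}
\E(u^\top Bu)^2=\frac{(\tr B)^2+2\|B\|_F^2}{r(r+2)},\qquad
\E\{|Bu|^2-(u^\top Bu)^2\}=\frac{\|B^\circ\|_F^2}{r+2},
\end{equation}
and, for $q\ge1$ and with $C$ absolute,
\begin{equation}\label{sphereq}
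\|u_1^2\|_q\le Cq/r,\qquad\|u^\top B^\circ u\|_q\le Cq\|B\|_F/r .
\end{equation}

\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:mix}.}}
Up to a constant, minus twice the log-likelihood is
\[
p\log|K_\theta|+n\log|\Phi|+n\tr(\Phi^{-1}\hat\Phi_\theta)
=p\log|K_\theta|+n\log|\hat\Phi_\theta|+np+n\mathcal D(\hat\Phi_\theta,\Phi).
\]
The first claim follows from $|K_\theta|=|K_{\theta_0}|/|G_\theta|$ and $|n\hat\Phi_\theta|=|\Phi_0||W||U^\top G_\theta U|$.

The function $L$, the estimator $\hat\theta$ and the spectrum of $M$ depend only on $\mathcal U$. The matrix $\widetilde W=W^{1/2}MW^{1/2}$ has the same eigenvalues as $M^{1/2}WM^{1/2}$, whose law given $U$ is $\W_p(n,M)$. So, given $\mathcal U$, the eigenvalues of $\widetilde W$ have the same law as under $\Pi(M)$. Next, for fixed $O\in O(p)$, replacing $Y$ by $YO$ preserves its law and its span, and replaces $\widetilde W=Y^\top G_{\hat\theta}Y$ by $O^\top\widetilde WO$. The conditional law of $\widetilde W$ is thus invariant under conjugation, and such a law is determined by that of the eigenvalues. \qed

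\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:haar}.}}
We may take $B$ diagonal. Then $\|BU\|_F^2=\sum_{i,j}B_{ii}^2U_{ij}^2$, and \eqref{sphereq} with Minkowski's inequality gives the first bound. If $u,v$ are distinct columns, the vectors $(u\pm v)/\sqrt2$ are uniform on the sphere. By polarization and \eqref{sphereq}, each entry of $U^\top B^\circ U$ has $L^q$ norm at most $C\|B\|_F/n$. As $\|(U^\top BU)^\circ\|_F\le\|U^\top B^\circ U\|_F$, the second bound follows.

The sum of $(u^\top Bv)^2$ over the $n-1$ columns $v\ne u$ is $|Bu|^2-(u^\top Bu)^2$, so \eqref{sphere} gives the third claim. Finally, the $n$ variables $u^\top B^\circ u$ indexed by the columns are exchangeable and sum to zero. Each has variance $2\|B^\circ\|_F^2/\{n(n+2)\}$, and a sum of $p$ of them has $p(n-p)/(n-1)$ times this variance. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:geo}.}}
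Orthogonality is immediate. We have $M_t^{-1/2}M_t^{(j)}M_t^{-1/2}=U_t^\top B^jU_t$ for $j=1,2$. This gives the formula for $\phi'$, and
\[
\phi''(t)=n\{\|BU_t\|_F^2-\|U_t^\top BU_t\|_F^2\}=n\|V_t^\top BU_t\|_F^2 .
\]
The inequality follows from $V_t^\top BU_t=(V^\top e^{-tB}V)^{-1/2}\,V^\top BU\,M_t^{-1/2}$. The span of $\Sigma^{1/2}Y$ has density $|\Sigma|^{-p/2}|U^\top\Sigma^{-1}U|^{-n/2}$ with respect to the uniform law \cite{Chikuse}. For $\Sigma=e^{-tB}$ this density is $e^{-\phi(t)/2}$. Under it, the span of $e^{tB/2}U$ has the law of the span of $Y$. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:prof}.}}
(i) Apply Lemma \ref{lem:geo} with $B=\log G_\theta$. Taylor's formula gives
\[
L(\theta)=\phi(1)\ge n\tr(U^\top B^\circ U)+cn\|V^\top BU\|_F^2 .
\]
By Lemma \ref{lem:haar}, the mean of the right side is at least $cm\|B^\circ\|_F^2$. Now use Lemma \ref{lem:det}(iv).

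(ii) Jacobi's identity $|U^\top GU|=|G||V^\top G^{-1}V|$ gives
\[
L(\theta)=n\log|V^\top G_\theta^{-1}V|-(n-p)\log|G_\theta^{-1}| .
\]
Lemma \ref{lem:det}(ii) is symmetric in $G_\theta$ and $G_\theta^{-1}$. It is therefore enough to prove the bounds with $p\eta^2$ in place of $\I$, as the same argument gives them with $(n-p)\eta^2$. In this paragraph write $G=G_\theta$, $M=U^\top GU$ and $B_j=\partial_\theta^j(G-I)$. Then
\[
L'=\{n\tr M'-p\tr G'\}-n\tr\{M^{-1}(M-I)M'\}+p\tr\{G^{-1}(G-I)G'\}.
\]
The first bracket and its derivatives are centered. All derivatives of $M^{-1}$ and $G^{-1}$ are bounded in operator norm. By Lemma \ref{lem:haar},
\[
|\E L^{(k)}|\le C\sum_{j\le k}\big(n\E\|B_jU\|_F^2+p\|B_j\|_F^2\big)\le Cp\eta^2 .
\]
If $\Omega$ is skew symmetric with lower left block $\Omega_{21}$, the derivative of $L$ along $(U,V)e^{s\Omega}$ at $s=0$ is $2n\tr\{M^{-1}U^\top(G-I)V\Omega_{21}\}$. Differentiating in $\theta$, we get $|\nabla L^{(k)}|\le Cn\sum_{j\le k}\|B_jU\|_F$. By \eqref{poincare} and Lemma \ref{lem:haar}, $\|L^{(k)}(\theta)-\E L^{(k)}(\theta)\|_q\le C\sqrt p\,\eta$ for each $\theta$ and $k$. The supremum is handled by \eqref{sup}.

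(iii) We have $L'(\theta_0)=nf$ with $f=\tr(U^\top H^\circ U)$, and
\[
\E L''(\theta_0)=p\|H\|_F^2-n\E\|U^\top HU\|_F^2=n\E\|V^\top HU\|_F^2 .
\]
The three moments follow from Lemma \ref{lem:haar}. The function $f$ is a matrix coefficient of the irreducible representation of $SO(n)$ on traceless symmetric matrices, so it is an eigenfunction of the Laplacian. For a nonconstant eigenfunction, the theorem of Meckes \cite{Meig} states that
\[
\TV\big(f/\|f\|_2,\N(0,1)\big)\le2\,\E\Big|\frac{|\nabla f|^2}{\E|\nabla f|^2}-1\Big| .
\]
Here $|\nabla f|=\sqrt2\,\|V^\top HU\|_F$. This function is $C$-Lipschitz, so its variance is at most $C/n$ by \eqref{poincare}. Its second moment is $4\I/n$. The right side is thus at most $C\I^{-1/2}$. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:rot}.}}
All constants here are absolute. We may assume that $p\ge2$, that $D$ is diagonal and that $\epsilon\le\epsilon_0\le1/2$. Then $\|D\|_F^2\le1/2$. The likelihood ratios of $\N(0,I+D_1)$ and $\N(0,I+D_2)$ with respect to $\N(0,I)$ have inner product $|I-D_1D_2|^{-1/2}$ when $\|D_1\|,\|D_2\|<1$. Taking $n$ independent copies and mixing, we get
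\[
1+\chi^2\le\E\,|I-\Xi|^{-n/2},\qquad\Xi=DODO^\top .
\]
As $D$ is diagonal, $O$ may be taken Haar on $SO(p)$. Since $\|\Xi\|\le1/2$, the series for the logarithm gives $-\log|I-\Xi|\le\tr\Xi+\|\Xi\|_F^2$. Put $\zeta_1=n\tr\Xi$ and $\zeta_2=n\|\Xi\|_F^2$.

We have $\|\Xi\|_F^2=\|DOD\|_F^2=\sum_{i,j}D_{ii}^2D_{jj}^2O_{ij}^2$. By \eqref{sphereq}, its $L^q$ norm is at most $Cq\|D\|_F^4/p$. As $p\le n$, this gives $\|\zeta_2\|_q\le Cq\epsilon^2$. Next, $\E\zeta_1=0$ because $\tr D=0$, and $|\nabla\zeta_1|\le2n\|DOD\|_F$. By \eqref{poincare},
\[
\|\zeta_1\|_q\le Cn\sqrt{q/p}\,\sqrt{q/p}\,\|D\|_F^2=Cq\epsilon,\qquad q\ge2 .
\]
Expanding the exponential, for $\epsilon_0$ small enough,
\[
1+\chi^2\le\E e^{(\zeta_1+\zeta_2)/2}\le1+C\epsilon^2+\sum_{q\ge2}\frac{(Cq\epsilon)^q}{q!}\le1+C\epsilon^2 .
\]
The total variation bound follows from $2\TV\le\sqrt{\chi^2}$ if $\epsilon\le\epsilon_0$, and is trivial otherwise. \qed

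\end{document}
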